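# The Ring Star Problem with a Hard Assignment Budget: A Quasi-Polynomial Approximation Scheme for Planar and Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

A ring star network consists of a cycle through selected hubs and an assignment of every user to a hub. When the quality of service is prescribed, the task is to find a cheapest cycle that respects a budget on the assignment cost or a covering radius for each user. This article treats the problem, with uncapacitated hubs, in the Euclidean plane and in every network that excludes a fixed minor. Hubs may have opening costs, and the assignment cost of each user may be any nondecreasing function of distance. A deterministic algorithm is given that satisfies the service constraint exactly, pays at most $1+\varepsilon$ times the optimum for the cycle and its hubs, and runs in quasi-polynomial time for every fixed $\varepsilon>0$. It appears to be the first approximation scheme for the median cycle problem and for the covering tour problem, even in the plane.

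Keywords: ring star; median cycle; covering tour; approximation scheme; excluded minor

## 1. INTRODUCTION

The operator of a fiber ring or a circular transit line is seldom free to trade service against construction cost. A contract or a technical standard fixes how far users may be from their access points, individually or on average, and the cheapest network meeting that requirement must be found.

Labbé et al. [20] gave a branch-and-cut algorithm for the *Ring Star Problem* (RSP), which minimizes the sum of a ring cost and an assignment cost. They regarded it as a step toward more realistic models, notably the one in which the assignment cost is bounded. That model is the *median cycle problem* [21]. Bounding each assignment separately gives the *covering tour problem* of Gendreau et al. [18]. Current and Schilling [13] studied related bicriteria models.

The following formulation contains all of these. Let $G=(V,E)$ be a connected graph with $n$ vertices and positive rational edge lengths, and let $l(u,v)$ be its shortest-path distance. A set $S\subseteq V$ of at least three *sites* contains a root $v_1$, and each site $i$ has a rational opening cost $f_i\ge0$. Assigning a vertex $v$ to a site $i$ costs $d_{vi}\in\mathbb Q_{\ge0}\cup\{\infty\}$. We assume that these costs are *monotone*:

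$$l(v,i)\le l(v,j)\ \Longrightarrow\ d_{vi}\le d_{vj}\qquad\text{for all }v\in V,\ i,j\in S. \tag{1}$$

A vertex without demand has $d_{vi}=0$ for all $i$. A *ring* $C$ is a cyclic sequence of at least three distinct sites, including $v_1$, which are called its *hubs*. Its *ring cost* $c(C)$ is the sum of the distances between consecutive hubs and of their opening costs. Its *assignment cost* is

$$d(C):=\sum_{v\in V}\min_{i\in C}d_{vi}.$$

For arbitrary metrics, the covering and budgeted versions admit approximation ratios that are polylogarithmic in $n$ and the numerical data, by results of Garg et al. [17] and Calinescu and Zelikovsky [7]. In the Euclidean plane, Elbassioni et al. [16] obtained a constant ratio for covering tours with comparable radii, and Chan and Jiang [8] gave an approximation scheme for fat, weakly disjoint neighborhoods. Dumitrescu and Tóth [15] obtained a constant ratio for arbitrary disks when the tour may stop anywhere. On planar graphs, Bateni et al. [5] reached the ratio $2+\varepsilon$ for tours that must touch prescribed faces.

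Approximation schemes are known for the routing and location components taken separately. Cohen-Addad et al. [10] gave one for tours through prescribed vertices of a minor-free graph. Without the ring, there is a polynomial scheme for planar facility location with linear assignment costs [12], and there are quasi-polynomial schemes for weighted covering by disks [26] and by balls of a planar graph [27]. Embeddings into graphs of small treewidth [11, 22] handle many combined objectives. However, they stretch distances, and an arbitrarily small stretch can make every cheap ring infeasible.

Our aim is to approximate the ring cost with no loss at all in the assignment cost.

**Theorem 1.1.** *Fix $h$. There is a deterministic algorithm that takes a rational $\varepsilon\in(0,1]$ and an instance satisfying (1) on a graph with no $K_h$ minor, and returns a list of rings with the following property. For every ring $C^*$, the list contains a ring $C$ such that*

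$$c(C)\le(1+\varepsilon)\,c(C^*)\qquad\text{and}\qquad d(C)\le d(C^*).$$

*Its running time is $2^{O(\varepsilon^{-2}\log^9n)}$ times a polynomial in the input length, where the implied constant depends on $h$.*

The algorithm follows the pattern of Adamaszek and Wiese [2], as developed in [26, 27]: guess a separator, let both sides buy the few facilities near it, and recurse. The ring creates a new obstacle, because a hub that is bought twice must also be reached twice. A ball may contain a negligible share of the hubs and still touch the ring along its whole length. Our main structural result, Proposition 3.1, shows that a polylogarithmic number of hubs meets every ball whose hubs are expensive to reach.

Several tools are borrowed. Lemma 3.2 is a version of the Voronoi separators of Marx and Pilipczuk [25]. We use portals as in Arora et al. [4] and random sampling as in Clarkson and Shor [9]. Minors obtained by contracting inside balls also appear in Browne and Chang [6]. Our treatment of apices and vortices follows ideas of Abraham and Gavoille [1] and Grohe [19].

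Section 2 introduces the partial solutions used in the recursion, and Section 3 shows how they can be split. The algorithm is given in Section 4. Section 5 derives consequences and explains why the hypotheses are needed, and Section 6 concludes.

## 2. MATHEMATICAL MODEL

Throughout, $L:=\log_2n$, and implied constants depend only on $h$ unless stated otherwise.

We assume that paths with different edge sets have different lengths. To arrange this, let $M$ be a common denominator of the lengths, number the edges $1,2,\dots$, and add $\varepsilon2^{-e}/(4M)$ to the length of edge $e$. Strict inequalities between path lengths survive, so (1) remains true. Ring costs grow by a factor of at most $1+\varepsilon/4$. Shortest paths and nearest vertices are now unique, in $G$ and in all its subgraphs.

A *link* is a pair of distinct vertices $u,v$, and its length is $l(u,v)$. Let $T\subseteq V$ be a nonempty set of *terminals*. A *fragment on $T$* is a pair $(F,X)$, where $F\subseteq S$ is a set of hubs and $X$ is a multigraph of links whose vertex set contains $F\cup T$, such that

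(i) every vertex outside $T$ has even degree, and

(ii) every component contains a terminal.

Its cost is $c(F,X):=f(F)+l(X)$. It is *plain* if the vertex set of $X$ is exactly $F\cup T$.

A *pattern on $T$* is a pair $\pi=(\Omega,\Pi)$, where $\Omega\subseteq T$ and $\Pi$ is a partition of $T$. A fragment *fits* $\pi$ if $\Omega$ is its set of odd-degree vertices and each class of $\Pi$ lies within one component.

Let $\pi_1=(\Omega_1,\Pi_1)$ and $\pi_2=(\Omega_2,\Pi_2)$ be patterns on a set $T'\supseteq T$, and let $\Pi_1\vee\Pi_2$ be the finest common coarsening of their partitions. They are *compatible with $\pi$* if $\Omega_1\triangle\Omega_2=\Omega$, each class of $\Pi$ lies in a class of $\Pi_1\vee\Pi_2$, and each class of $\Pi_1\vee\Pi_2$ meets $T$.

**Lemma 2.1.** *Suppose that $(F_1,X_1)$ and $(F_2,X_2)$ fit patterns on $T'$ that are compatible with $\pi$, and let $Q'\subseteq S\cap T'$. Then $(F_1\cup F_2\cup Q',X_1+X_2)$ is a fragment on $T$ that fits $\pi$. Its cost is at most $c(F_1,X_1)+c(F_2,X_2)+f(Q')$.*

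**Proof.** The odd-degree vertices of $X_1+X_2$ form the set $\Omega_1\triangle\Omega_2=\Omega$. Each class of $\Pi_1\vee\Pi_2$, and hence each class of $\Pi$, lies within one component. Every vertex is connected to $T'$, and therefore to $T$. The cost bound is immediate. ■

**Lemma 2.2.** *Suppose that $(F,X)$ fits a pattern $\pi$ on $T$, and let $F_0\subseteq F$ with $|F_0|\le1$. Then some fragment $(F_0,X_0)$ with at most $3|T|+3$ links fits $\pi$ and costs no more.*

**Proof.** Put $U:=T\cup F_0$. Let $Y\subseteq X$ be a minimal forest joining all pairs of $U$ that $X$ joins. Its leaves lie in $U$, so $U$ and the branching vertices of $Y$ form a set $U^+$ of size at most $2|U|$. Shortcutting the other vertices of $Y$ leaves at most $2|U|$ links.

The odd-degree vertices of $X-Y$ lie in $U^+$. They can be paired by link-disjoint paths of $X-Y$, and shortcutting these paths gives at most $|U|$ further links. The resulting graph has the same odd-degree vertices as $X$, joins all pairs of $U$ that $X$ joins, and connects each of its vertices to $U$. It is no longer than $X$. ■

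## 3. SEPARATOR ANALYSIS

We now show that a plain fragment can be split in two at almost no extra cost, with every user keeping its nearest hub.

If $G'$ is a connected subgraph of $G$, we write $l'$ for its own shortest-path distance. A *ball of $G'$* is a set $\{v\in V(G'):l'(z,v)<\rho\}$. By a theorem of Mader [24], there is a constant $\beta=\beta(h)$ such that every simple $K_h$-minor-free graph on $m$ vertices has at most $(\beta-1)m$ edges.

**Lemma 3.1.** *Let $B_1,\dots,B_m$ be balls of $G'$ and let $s>0$. For each $i$, let $M_i\subseteq B_i\setminus\bigcup_{j\ne i}B_j$ consist of points at pairwise $l'$-distance at least $s$. Suppose that all these points lie within $l'$-distance $s/12$ of a set $N\subseteq V(G')$. Then*

$$\sum_i|M_i|\le\beta\,(|N|+m).$$

**Proof.** Let $B_i$ have center $z_i$ and radius $\rho_i$. Put $\varphi_i(v):=\rho_i-l'(z_i,v)$ and $\varphi:=\max_i\varphi_i$. These functions are 1-Lipschitz. Assign every vertex within distance $s/12$ of $N$ to its nearest point of $N$. This gives $|N|$ disjoint connected *cells*, each of diameter at most $s/6$.

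Call $a\in M_i$ *deep* if $\varphi_i(a)>s/6$, and *shallow* otherwise. The cell of a deep point of $M_i$ lies inside $B_i$, so it contains no other point of any $M_j$. There are thus at most $|N|$ deep points.

Mark the cells that contain shallow points. A shallow point $a\in M_i$ lies in no other ball, so $0<\varphi(a)=\varphi_i(a)\le s/6$. Hence $\varphi\le s/3$ on all marked cells.

For such a point $a$, follow the shortest path from $z_i$ to $a$, and let $y(a)$ be its first vertex in a marked cell. Since $\varphi_i(y(a))=\varphi_i(a)+l'(y(a),a)$, we have $l'(y(a),a)<s/3$. Distinct shallow points $a,a'\in M_i$ therefore have $y(a)$ and $y(a')$ in distinct cells, as otherwise $l'(a,a')<s/3+s/6+s/3<s$. In particular, if $z_i$ lies in a marked cell, then $M_i$ has at most one shallow point. Such indices contribute at most $m$ shallow points.

For every other index $i$, let $D_i$ be the union of the parts of these paths that strictly precede the vertices $y(a)$. This set is connected or empty, and it avoids the marked cells. If $v$ lies on the path from $z_i$ to $a\in M_i$ and $j\ne i$, then

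$$\varphi_j(v)\le\varphi_j(a)+l'(v,a)<\varphi_i(a)+l'(v,a)=\varphi_i(v).$$

The sets $D_i$ are therefore pairwise disjoint. Contracting them and the marked cells yields a simple minor of $G$ with at most $|N|+m$ vertices and one edge for each remaining shallow point. There are at most $(\beta-1)(|N|+m)$ such points, and adding the three counts gives the result. ■

**Proposition 3.1.** *Let $A\subseteq V$ and let $G'$ be a component of $G-A$. Let $(F,X)$ be a fragment on $T$ of cost at most $w$, where $w>0$. If $F\neq\emptyset$, suppose that $T$ contains the nearest hub of every vertex of $A$. For each $\eta\in(0,1]$, there is a set $R\subseteq F\cap V(G')$ of size $O(L^2/\eta)$ such that every ball $B$ of $G'$ disjoint from $R$ satisfies*

*(i) $f(F\cap B)\le\eta w$, and*

*(ii) some forest of links spanning $(F\cap B)\cup T$ has length at most $\eta Lw$ and has only $O(1)$ components without a terminal.*

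**Proof.** Call a subset of $F$ *$s$-scattered* if its points are at $l$-distance at least $s$ from each other and from $T$. Such a set has at most $2w/s$ points. Indeed, identify all terminals and double $X$. This gives a closed walk of length at most $2w$ from $T$ through all hubs, and the walk travels at least $s$ before each new point of the set.

Let $k_0$ be the least power of two with $k_0\ge4\beta$. For a power of two $k$ with $k_0\le k\le n$, call a ball *$k$-heavy* if it contains an $(\eta w/k)$-scattered set of $k$ hubs. For each such ball $B$, fix one such set $M_B$.

We first bound fractional packings of $k$-heavy balls. Put $s:=\eta w/k$ and let $N$ be a maximal $(s/12)$-scattered set, so that $|N|\le24k/\eta$. Every $a\in M_B$ lies within $l$-distance $s/12$ of $N$. If $x\in A$ has nearest hub $p\in T$, then $s\le l(a,p)\le2l(a,x)$. The shortest path from $a$ to $N$ therefore avoids $A$, and $a$ lies within $l'$-distance $s/12$ of $N\cap V(G')$.

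Give the $k$-heavy balls weights $y_B\ge0$ with $\sum_{B\ni i}y_B\le1$ for every hub $i$, and put $\nu:=\sum_By_B$. Select each ball independently with probability $y_B/2$. Given that $B$ is selected, each point of $M_B$ lies in no other selected ball with probability at least $1/2$. Applying Lemma 3.1 to these points and taking expectations gives

$$\frac{k\nu}{4}\le\beta\Big(|N|+\frac\nu2\Big)\le\beta|N|+\frac{k\nu}{8}.$$

Thus $\nu\le192\beta/\eta$. By linear programming duality, there are nonnegative weights on the hubs of $G'$, of total at most $192\beta/\eta$, that give every $k$-heavy ball weight at least one.

Add these weights over all $k$, and add $f_i/(\eta w)$ to the weight of each hub $i$ of $G'$. The total is $O(L/\eta)$. Every ball that violates (i), or is $k$-heavy for some $k$, now has weight at least one. A fractional hitting set for $m$ sets can be rounded with the loss of a factor $1+\ln m$ (Lovász [23]). There are at most $n^2$ nonempty balls, so a set $R$ of $O(L^2/\eta)$ hubs meets all the balls just described.

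Let $B$ be disjoint from $R$. It satisfies (i) and is not $k$-heavy for any $k$. Order $(F\cap B)\setminus T$ as $a_1,a_2,\dots$, always choosing $a_j$ farthest from $T\cup\{a_1,\dots,a_{j-1}\}$, and let $\rho_j$ be that $l$-distance. The sequence $\rho_j$ is nonincreasing, and $\{a_1,\dots,a_k\}$ is $\rho_k$-scattered. For every power of two $k\ge k_0$ for which $a_k$ exists, it follows that $\rho_k<\eta w/k$, and hence $\sum_{k\le j<2k}\rho_j<\eta w$.

Link each $a_j$ with $j\ge k_0$ to its nearest point in $T\cup\{a_1,\dots,a_{j-1}\}$. This forest has length at most $\eta Lw$, and fewer than $k_0$ of its components contain no terminal. ■

Up to logarithmic factors, the hubs of a ball that avoids $R$ can thus be bought and reached again for a fraction $1/|R|$ of $w$. We next obtain a separator that involves only $O(\sqrt{|R|})$ such balls. In a rooted forest, a *root path* is the path from a vertex to the root of its tree.

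**Lemma 3.2.** *Let $H$ be a simple graph with nonnegative vertex weights, embedded in a closed surface of Euler genus $g$. Let $\Phi$ be a rooted spanning forest with $r$ roots, and let $0<\alpha<1$. There are $O(\sqrt r)$ root paths whose deletion leaves components that each carry at most a fraction $\alpha$ of the total weight. The constant depends only on $g$ and $\alpha$.*

**Proof.** Extend $H$ to a triangulation by adding edges and vertices of weight zero, and attach the new vertices to $\Phi$ as descendants of old ones. The old vertices of any root path still form a root path, so it suffices to treat this triangulation. Move the weight of each vertex to an incident triangle.

Let $D$ be the graph on the triangles in which two triangles are adjacent if they share an edge outside $\Phi$. It is connected, because a forest does not separate a surface. Euler's formula gives $|E(D)|-|V(D)|=r+g-2$. Deleting leaves and suppressing vertices of degree two preserves this difference. It ends with a single vertex or with a multigraph of minimum degree three, so at most $2(r+g)$ vertices remain.

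Graphs on $m$ vertices that exclude a fixed minor have treewidth $O(\sqrt m)$ (Alon et al. [3]). Hence the reduced graph, and therefore $D$, has treewidth $O(\sqrt r)$. Removing at most $1/\alpha$ bags of a tree decomposition gives a set $\mathcal S$ of $O(\sqrt r)$ triangles such that each component of $D-\mathcal S$ carries at most a fraction $\alpha$ of the weight.

Delete the root paths from all corners of triangles in $\mathcal S$. If $v$ survives, then no triangle incident with the subtree rooted at $v$ belongs to $\mathcal S$. The boundary of a thin neighborhood of that subtree is a closed curve through all these triangles. It crosses no edge of $\Phi$, except for one crossing of the edge from $v$ to its parent, if there is one. All these triangles therefore lie in one component of $D-\mathcal S$. Adjacent surviving vertices share a triangle, so the weight of each surviving component is carried by a single component of $D-\mathcal S$. ■

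For planar graphs, Lemma 3.2 gives the next result with $A=\emptyset$. The general case is proved in the Appendix.

**Proposition 3.2.** *For every $J\subseteq V$, there is a set $A\subseteq V$ of size $O(1)$ with the following property. Let $G'$ be a component of $G-A$, and let $\Phi$ be a rooted spanning forest of $G'$ with $r$ roots. Then there are $O(\sqrt r)$ root paths whose deletion from $G'$ leaves components that each contain at most $|J|/2$ vertices of $J$.*

Let $|J|\ge2$. A *$q$-separator for $J$* is a vertex set $\Sigma$ formed by a set $A$ of at most $q$ vertices and at most $q$ shortest paths of $G-A$, such that each component of $G-\Sigma$ contains at most $|J|/2$ vertices of $J$. These components and the individual vertices of $\Sigma$ can be grouped greedily into a partition $(V_1,V_2)$ of $V$ with

$$|J\cap V_j|\le\tfrac23|J|\qquad(j=1,2). \tag{2}$$

We fix one such partition for each $\Sigma$ and call $V_1$ and $V_2$ its *sides*.

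**Proposition 3.3.** *Let $0<\delta\le1$. There is an integer $q=O(\delta^{-2}L^3\log(n/\delta))$ with the following property. Let $|J|\ge2$ and $w>0$, and let $(F,X)$ be a plain fragment of cost at most $w$ that fits a pattern $\pi$ on $T$. Then there are a $q$-separator for $J$ with sides $V_1,V_2$, a set $T'\supseteq T$ with $|T'\setminus T|\le q$, a set $Q'\subseteq F\cap T'$ with $|Q'|\le q$, and plain fragments $(F_1,X_1),(F_2,X_2)$ on $T'$ such that*

*(i) if $F\ne\emptyset$, the nearest hub in $F$ of every $v\in V_j$ belongs to $F_j\cup Q'$,*

*(ii) the two fragments fit patterns compatible with $\pi$, and*

*(iii) $c(F_1,X_1)+c(F_2,X_2)+f(Q')\le(1+5\delta)w$.*

**Proof.** Whenever a link occurs at least three times, two copies can be deleted. We may thus assume that $X$ has at most $n^2$ links.

*The separator.* Take $A$ from Proposition 3.2. Let $Q_A$ consist of the nearest hubs of the vertices of $A$, with $Q_A=\emptyset$ if $F=\emptyset$. Then $(F,X)$ is also a fragment on $T_0:=T\cup Q_A$. If no component of $G-A$ contains more than $|J|/2$ vertices of $J$, put $\Sigma:=A$, and read the rest of the proof with no spokes.

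Otherwise, let $G'$ be the unique such component. Apply Proposition 3.1 with terminals $T_0$ and a value $\eta$ chosen below. If $R$ is empty, add to it a hub of $G'$, or any vertex of $G'$ if there is no such hub. The shortest paths of $G'$ from its vertices to their nearest points of $R$ form a spanning forest rooted at $R$. Proposition 3.2 gives $\sigma=O(L/\sqrt\eta)$ of its root paths, which we call *spokes*. Let $\Sigma$ consist of $A$ and the spokes.

The *ball of a spoke* from $z$ to $p\in R$ is $\{v:l'(z,v)<l'(z,p)\}$. It is disjoint from $R$. Let $Z$ be the set of hubs in these balls, and let $Q'$ consist of $Q_A$ and those spoke ends $p$ that are hubs. Every hub in $\Sigma$ belongs to $Z\cup Q'$.

By Proposition 3.1, $f(Z)\le\sigma\eta w$. Moreover, $Z\cup T_0$ is spanned by a forest $Y$ with $l(Y)\le\sigma\eta Lw$ in which only $O(\sigma)$ trees miss $T_0$. Root each tree, at a vertex of $T_0$ whenever possible. Choose $\eta$ to be a sufficiently small constant multiple of $\delta^2/L^4$. Then

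$$f(Z)+4\,l(Y)\le\delta w\qquad\text{and}\qquad\sigma=O(L^3/\delta). \tag{3}$$

*The hubs.* Put $F_j:=\big((F\cap V_j)\cup Z\big)\setminus Q'$. Let $v\in V_j$ have nearest hub $i$, and consider the shortest path from $v$ to $i$. The hub $i$ is nearest to every vertex of this path. If the path avoids $\Sigma$, then $i\in V_j$. If it meets $A$, then $i\in Q_A$.

In the remaining case the path lies in $G'$ and contains a vertex $x$ of a spoke from $z$ to $p$. As $G'$ contains a hub, $p$ is a hub. Either $i=p\in Q'$, or

$$l'(x,i)=l(x,i)<l(x,p)\le l'(x,p),$$

which gives $l'(z,i)<l'(z,p)$ and $i\in Z$. This proves (i).

*The crossing links.* Put $U_j:=(F\cap V_j)\setminus(Z\cup Q'\cup T)$. These sets avoid $\Sigma$. Call a link $uu'$ of $X$ *crossing* if $u\in U_1$ and $u'\in U_2$. Its shortest path meets $\Sigma$, and we choose a *portal* $y\in\Sigma$ for it as follows.

If the path meets $A$, let $y$ be a vertex of $A$ on it. Otherwise the path lies in $G'$ and contains a vertex $x$ of a spoke from $z$ to $p$. Since $u$ is outside the ball of that spoke,

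$$l'(x,p)=l'(z,p)-l'(z,x)\le l'(z,u)-l'(z,x)\le l'(x,u)\le l(u,u')\le w. \tag{4}$$

Put $\tau_k:=(1+\delta)^k\delta w/n^2$, and take the least $k\ge0$ with $\tau_k\ge l'(x,p)$. Let $y$ be the vertex of the spoke farthest from $p$ subject to $l'(y,p)\le\tau_k$. By (4),

$$l(x,y)\le\tau_k-l'(x,p)\le\tau_0+\delta\,l(u,u').$$

Inequality (4) also shows that only $O(\delta^{-1}\log(n/\delta))$ values of $k$ occur, which bounds the number of portals on each spoke. Replace every crossing link $uu'$ by $uy$ and $yu'$. The total length grows by at most

$$2\big(n^2\tau_0+\delta\,l(X)\big)\le4\delta w. \tag{5}$$

*The two fragments.* Let $T'$ consist of $T$, $Q'$, the roots of $Y$, and the portals that were used. By (3), all the required size bounds hold with a value of $q$ of the stated order.

Place in $X_2$ every link that now has an end in $U_2$, and place the other links in $X_1$. Because $(F,X)$ is plain, all ends of links of $X_j$ lie in $U_j\cup Z\cup T'=F_j\cup T'$. Next, proceed from the leaves of $Y$ to its roots, and add each link of $Y$ to $X_1$ once or twice so that every nonroot vertex of $Y$ gets even degree in $X_1$. Add the links of $Y$ to $X_2$ with the same multiplicities.

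The odd-degree vertices of $X_1+X_2$ are those of $X$. A vertex of $Z\setminus T'$ is even in $X_1$, and hence also in $X_2$. A vertex of $U_j$ has the same degree in $X_j$ as in $X$. Thus all nonterminals have even degree in each graph.

Every vertex of $Z$ is joined to its root in both graphs. From a vertex of $U_j$, follow a path of $X$ toward $T$ until it first leaves $U_j$. In $X_j$ this leads to a portal or to a vertex of $Z\cup Q'\cup T$. Hence $(F_j,X_j)$ is a plain fragment on $T'$.

Let $\pi_j$ record the odd-degree vertices and the components of $X_j$. A path of $X_1+X_2$ can switch between the two graphs only in $T'\cup Z$, and each vertex of $Z$ is joined to the same terminal in both. The classes of $\Pi_1\vee\Pi_2$ are therefore the intersections of $T'$ with the components of $X_1+X_2$. That graph retains every connection of $X$ and joins each used portal to a hub. This proves (ii).

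Finally, $f(F_1)+f(F_2)+f(Q')\le f(F)+f(Z)$, and each link of $Y$ was added at most four times. Together with (3) and (5), this proves (iii). ■

## 4. APPROXIMATION ALGORITHM

If $\varepsilon<1/n$, all rings can be listed within the time allowed by Theorem 1.1, so assume that $\varepsilon\ge1/n$. For nonempty $J\subseteq V$ and $F\subseteq S$, put

$$t(J):=\lceil\log_{3/2}|J|\rceil,\qquad d(J,F):=\sum_{v\in J}\min_{i\in F}d_{vi}.$$

Set $t:=t(V)$ and $\delta:=\varepsilon/(28(t+1))$. The integer of Proposition 3.3 is then $q=O(\varepsilon^{-2}L^6)$.

The procedure $\mathrm{SOLVE}(J,Q,T,\pi,w)$ receives a nonempty set $J$ of users, a nonempty set $Q$ of hubs that are already paid for, a pattern $\pi$ on $T$, and a number $w>0$.

STEP 1 (Single user). If $|J|=1$, take as candidates all fragments that fit $\pi$, cost at most $w$, and have at most one hub and at most $3|T|+3$ links. Then go to Step 4.

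STEP 2 (Enumeration). List all combinations of

- a $q$-separator for $J$, with sides $V_1$ and $V_2$;
- sets $T'\supseteq T$ and $Q'\subseteq S\cap T'$ with $|T'\setminus T|\le q$ and $|Q'|\le q$;
- patterns $\pi_1,\pi_2$ on $T'$ that are compatible with $\pi$;
- positive integer multiples $w_1,w_2$ of $\delta w$ with $w_1+w_2+f(Q')\le(1+7\delta)w$.

STEP 3 (Recursion). For each combination, call $\mathrm{SOLVE}(J\cap V_j,Q\cup Q',T',\pi_j,w_j)$ for $j=1,2$. If both calls return fragments, merge them as in Lemma 2.1 and record the result as a candidate.

STEP 4 (Selection). Return a candidate $(F,X)$ that minimizes $d(J,F\cup Q)$. If there is none, report failure.

The procedure computes neither an embedding nor a structural decomposition of $G$. These are used only to prove that a good combination exists.

**Proposition 4.1.** *Any fragment returned by SOLVE fits $\pi$ and costs at most $(1+7\delta)^{t(J)}w$. If some plain fragment $(F^*,X^*)$ of cost at most $w$ fits $\pi$, then a fragment $(F,X)$ is returned, and*

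$$d(J,F\cup Q)\le d(J,F^*\cup Q).$$

**Proof.** We use induction on $|J|$. If $|J|=1$, apply Lemma 2.2, keeping the hub of $F^*$ nearest to the user when $F^*\ne\emptyset$.

Let $|J|\ge2$ and put $J_j:=J\cap V_j$. By (2), both sets are nonempty and $t(J_j)\le t(J)-1$. By Lemma 2.1 and induction, every candidate fits $\pi$ and costs at most

$$(1+7\delta)^{t(J)-1}(w_1+w_2)+f(Q')\le(1+7\delta)^{t(J)}w.$$

Apply Proposition 3.3 to $(F^*,X^*)$, obtaining plain fragments $(F_j^*,X_j^*)$. Let $w_j$ be the least positive multiple of $\delta w$ that is at least $c(F_j^*,X_j^*)$. By parts (ii) and (iii), the resulting combination is listed in Step 2. By induction both calls succeed, and the hub set $F$ of the merged candidate satisfies

$$d(J,F\cup Q)\le\sum_{j=1}^2d(J_j,F_j^*\cup Q\cup Q')\le d(J,F^*\cup Q).$$

The last inequality follows from part (i) and monotonicity. Step 4 returns a candidate at least as good. ■

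**Proof of Theorem 1.1.** Let $w$ run through the geometric sequence of ratio $1+\delta$ that starts at the smallest edge length and stops once it exceeds $f(S)+n\,l(E)$. For each such $w$, and each set $Q$ of three sites containing $v_1$, call $\mathrm{SOLVE}(V,Q,Q,(\emptyset,\{Q\}),w)$. If a fragment $(F,X)$ is returned, then $X$ is connected and Eulerian. Shortcut an Euler tour to a ring on $F\cup Q$, and add this ring to the list.

Let $C^*$ be any ring, and let $Q$ consist of $v_1$ and two more of its hubs. Its remaining hubs and its links form a plain fragment on $Q$ of cost $c(C^*)-f(Q)$. Some value of $w$ lies between this cost and $1+\delta$ times this cost. By Proposition 4.1, the corresponding ring $C$ satisfies $d(C)\le d(C^*)$ and

$$c(C)\le(1+7\delta)^{t+1}c(C^*)\le e^{\varepsilon/4}c(C^*).$$

Including the perturbation of Section 2, the factor is at most $e^{\varepsilon/2}\le1+\varepsilon$.

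The recursion has depth at most $t=O(L)$, so there are never more than $3+qt$ terminals. Each call lists $n^{O(qt)}$ combinations or fragments. Each initial call therefore generates $n^{O(qt^2)}=2^{O(\varepsilon^{-2}L^9)}$ calls. The number of initial calls and the size of all numbers are polynomial in the input length. ■

## 5. APPLICATIONS AND LIMITS

**Corollary 5.1.** *On $K_h$-minor-free networks, and for rational points in the Euclidean plane, the following problems can be approximated within $1+\varepsilon$ in the time of Theorem 1.1. Opening costs are allowed in each case.*

*(i) The median cycle problem, with the assignment budget satisfied exactly.*

*(ii) The covering tour problem with arbitrary individual radii, all satisfied exactly.*

*(iii) The RSP with any assignment costs satisfying (1).*

**Proof.** For (i), take the cheapest listed ring that meets the budget. If there is none, the instance is infeasible. For (ii), let $d_{vi}=0$ if $i$ lies within the radius of $v$ and $d_{vi}=1$ otherwise, and use budget zero. A mandatory vertex receives radius zero. For (iii), minimize $c(C)+d(C)$ over the list.

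For points in the plane, draw all segments between them and make every crossing a vertex that is not a site and has no demand. The resulting planar graph has $O(n^4)$ vertices and preserves the distances between the given points. Distinct distances differ by at least $2^{-b}$, with $b$ polynomial in the input length, because their squares are rational numbers of polynomial size. Rounding the edge lengths to polynomially many bits therefore preserves (1) and changes ring costs by a factor of at most $1+\varepsilon$. It remains to rescale $\varepsilon$. ■

Two further special cases go beyond earlier guarantees.

First, suppose that a tour in a planar graph must touch prescribed faces. Place a user in each such face, join it to the vertices of the face by edges of one very large length, and make that length its radius. After trying every root and checking tours with at most two stops directly, Corollary 5.1 gives the ratio $1+\varepsilon$ in quasi-polynomial time. This compares with $2+\varepsilon$ in polynomial time [5].

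Second, the ring can be made irrelevant. Attach three free sites, one of them the root, by pendant edges longer than every radius. Then scale all lengths and radii until ring lengths are negligible beside the positive opening costs. This gives a quasi-polynomial approximation scheme for choosing a cheapest set of sites that covers every user in a minor-free graph. The covering scheme of [27] is restricted to planar graphs.

Neither hypothesis of Theorem 1.1 can simply be dropped. Without monotonicity, a star already encodes set cover, with sets as sites and elements as users.

Without an excluded minor, even the median cycle problem with unit demands, $S=V$, and no opening costs encodes set cover. Given $m\ge2$ sets that cover $p$ elements, form a clique of unit edges on the root and the sets. Create $m+1$ copies of each element, join each copy to the sets containing it by edges of length $m^2$, and set the budget to $m+(m+1)pm^2$. A ring inside the clique meets this budget exactly when its sets form a cover, and its length is one more than their number. Every other ring has length at least $2m^2$.

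Set cover is NP-hard to approximate within any constant factor [14]. Both extensions would therefore give quasi-polynomial algorithms for all of NP.

## 6. CONCLUSIONS

In the plane and in minor-free networks, the tradeoff between ring cost and monotone assignment cost can be approximated in quasi-polynomial time with all of the error placed on the ring cost. This settles, in that time bound, the approximability of the budgeted ring star problem raised in [20] and of the covering tour problem.

The running time is not polynomial, and its exponent is too large for practical computation. We have not determined whether a polynomial-time scheme exists. Hub capacities also lie outside the method, because the proof relies on every user being served by its nearest hub.

## APPENDIX

We use the structure theorem of Robertson and Seymour [28] in the following form. For every $h$ there is $k\ge1$ such that every $K_h$-minor-free graph has a tree decomposition in which adjacent bags share at most $k$ vertices and every torso $H$ has the structure below. The *torso* of a bag is the graph induced by it, with each intersection with an adjacent bag made into a clique.

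(a) There is a set $A$ of at most $k$ vertices such that $H-A=H_0\cup H_1\cup\dots\cup H_k$. The graph $H_0$ is embedded in a surface of Euler genus at most $k$, and the *vortices* $H_1,\dots,H_k$ are pairwise disjoint and possibly empty.

(b) The vortices correspond to disjoint closed discs of the surface. The disc of $H_i$ meets $H_0$ exactly in the *boundary vertices* $V(H_0)\cap V(H_i)$, which appear on its boundary in an order $u_1,\dots,u_m$.

(c) The vortex $H_i$ has a path decomposition $W_1,\dots,W_m$ of width at most $k$, with $u_j\in W_j$ for all $j$.

**Proof of Proposition 3.2.** Every tree decomposition has a bag $W$ such that each component of $G-W$ contains at most $|J|/2$ vertices of $J$. Let $H$ be its torso, and let $A$ be as in (a). The neighbors of any component of $G-W$ form a clique of $H$ with at most $k$ vertices. Let $G'$ and $\Phi$ be given. If $G'$ avoids $W$, no paths are needed, so assume that it meets $W$.

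Let $H^+$ be the subgraph of $H_0$ induced by its vertices in $G'$ and all boundary vertices. In the disc of each nonempty vortex, add the missing edges $u_ju_{j+1}$ and a new vertex adjacent to all the $u_j$. The graph $H^+$ is still embedded in the surface.

Define a rooted spanning forest $\Phi^+$ of $H^+$ as follows. Each new vertex is a root and is the parent of the boundary vertices of its disc. The parent of any other vertex $v$ is the next vertex of $W$ on its root path in $\Phi$, and $v$ is a root if there is none. The parent is adjacent to $v$ in $H-A$. Since $v$ belongs to no vortex, the edge between them lies in $H_0$.

Each root of $\Phi$ either lies in $W$ or lies in a component of $G-W$ with at most $k$ neighbors. Hence $\Phi^+$ has at most $kr+k$ roots. Every root path of $\Phi^+$ contains at most one boundary vertex, and its vertices in $G'$ lie on a single root path of $\Phi$.

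For $v\in W\cap V(G')$, let $\mu(v)$ count the vertices of $J$ that equal $v$ or lie in a component of $G-W$ adjacent to $v$. These weights sum to at most $k|J|$. If $v$ lies in a vortex, put $I(v):=\{u_j:v\in W_j\}$. Otherwise, put $I(v):=\{v\}$. Each set $I(v)$ is connected in $H^+$. Place the weight $\mu(v)$ on one of its vertices.

Apply Lemma 3.2 to $H^+$ and $\Phi^+$ with $\alpha=1/(2k)$. This gives a union $\Sigma^+$ of $O(\sqrt r)$ root paths such that each component of $H^+-\Sigma^+$ has weight at most $|J|/2$. Cover $\Sigma^+\cap V(G')$ by $O(\sqrt r)$ root paths of $\Phi$. For every boundary vertex $u_j\in\Sigma^+$, add the root paths from the vertices of $W_j\cap V(G')$. The union $\Sigma$ still consists of $O(\sqrt r)$ root paths.

Let $D$ be a component of $G'-\Sigma$. If $D$ avoids $W$, it contains at most $|J|/2$ vertices of $J$ by the choice of $W$. Otherwise, $D\cap W$ is connected in $H-A$, and $|D\cap J|\le\mu(D\cap W)$.

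For $v\in D\cap W$, the set $I(v)$ avoids $\Sigma^+$. If two such vertices $v,v'$ are adjacent in $H_0$, then $v\in I(v)$ and $v'\in I(v')$ are adjacent in $H^+$. If they are adjacent in a vortex, then $I(v)$ and $I(v')$ intersect. All these sets therefore lie in one component of $H^+-\Sigma^+$, and $\mu(D\cap W)\le|J|/2$. ■
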